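# Block Diagonal Matrix Recovery from the Minimum Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper is about compressive sensing of block diagonal matrices. A symmetric $n\times n$ matrix is block diagonal after an unknown permutation, and we wish to recover it from Gaussian measurements. If its blocks have $s$ free entries in total, then $s$ measurements are necessary even when the permutation is known. We prove that exactly $s$ measurements suffice, in polynomial time, when it is unknown. This holds with high probability for every fixed matrix with at most $c\sqrt n$ equal blocks, and for arbitrary block sizes above $C\sqrt n\log^{3/2}n$. Nothing is assumed about the magnitudes, ranks or connectivity of the blocks. Under noise, the same algorithm nearly matches least squares with the permutation known. In contrast, for $k$ equal blocks, every convex regularizer needs about $(2-1/k)s$ measurements, and the $k$-block diagonal regularizer of Lu et al. needs about $ks/2$. A lower bound for low-degree polynomials indicates that block size $\sqrt n$ is a computational barrier.

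## 1 INTRODUCTION

High dimensional data can often be recovered from few observations because they have few degrees of freedom. For sparse vectors and low-rank matrices, this principle is supported by a precise theory [2], [3]. Data that split into unrelated groups produce a third structure, the block diagonal matrix. Examples are affinity matrices in subspace clustering, disconnected networks, and covariance matrices of independent groups of variables.

Lu, Feng, Lin, Mei and Yan [1] argued that this structure should be pursued directly, and not through sparsity or low-rankness. They introduced a regularizer for it and asked for recovery guarantees like those of compressive sensing. We determine the exact number of measurements that such a guarantee requires. When the blocks are not too small, not knowing them costs no additional measurement.

**Notations.** Matrices and vectors are in boldface. The symbols $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ stand for the Euclidean (Frobenius), spectral, entrywise $\ell_1$ and entrywise maximum norms. The projection onto the positive semidefinite cone is $(\cdot)_+$. A *pair* is a two-element subset $e$ of $\{1,\dots,n\}$, and there are $N=\binom n2$ pairs. For a partition $\mathcal P$ of $\{1,\dots,n\}$, $S(\mathcal P)$ is the set of pairs lying inside a part. The letters $c,C$ denote positive absolute constants.

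### 1.1 Related Work

As in [1], let $\mathbf B\in\mathbb R^{n\times n}$ be symmetric with zero diagonal. We allow entries of both signs and collect them in $\mathbf b\in\mathbb R^N$.

**Definition 1.** *The matrix $\mathbf B$ is block diagonal with blocks $\mathcal V=\{V_1,\dots,V_k\}$ if $\mathbf b$ is supported on $S=S(\mathcal V)$. We write $s=|S|=\sum_a\binom{|V_a|}2$ and $n_{\max}=\max_a|V_a|$.*

The partition $\mathcal V$ is unknown. We observe $\mathbf A\in\mathbb R^{m\times N}$, with columns $\mathbf a_e$, and

$$\mathbf y=\mathbf A\mathbf b+\sigma\boldsymbol\xi,\tag{1}$$

where the entries of $\mathbf A$ and $\boldsymbol\xi$ are independent standard Gaussians. An unknown diagonal can be handled with $n$ more measurements, by projecting out its $n$ columns.

Earlier approaches fall into three groups.

The first group uses convex regularizers. For many equal blocks, $\ell_1$-minimization needs about $2s\log k$ measurements [2], [3]. The sum of the $\ell_1$ and nuclear norms was proposed for block diagonal matrices in [4], [5]. Exact block recovery by related programs is known for directly observed matrices whose blocks are constant or of rank one [6], [7].

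The second group uses the structure directly. For $\mathbf B\ge0$, the regularizer $\|\mathbf B\|_{\boxed k}$ of [1] is the sum of the $k$ smallest eigenvalues of the Laplacian $\mathbf L_{\mathbf B}=\mathrm{Diag}(\mathbf B\mathbf 1)-\mathbf B$. Carmichael [8] proved an oracle property for a related penalty, given a good initial estimate and a large enough spectral gap. Model-based compressive sensing [9] needs $O(s+n\log k)$ measurements, but its projection step here contains the NP-hard minimum bisection problem.

The third group approaches the dimension count in other models. The closest work is by Donoho, Johnstone and Montanari [10]. For sparse vectors with groups *known in advance*, their message passing threshold tends to $s$ as the groups grow. Spatial coupling reaches $s+o(N)$ for sparse vectors, using designed measurements and a known prior [11]. Lattice methods need even fewer measurements but require discrete entries [12]. None of these results covers an unknown partition with arbitrary real entries.

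TABLE 1: Noiseless Gaussian measurements for $k$ equal blocks, $2\le k\le c\sqrt n$.

| Method | Measurements |
|---|---|
| Global minimization of the regularizer of [1] | at least $(1/2-o(1))ks$ (Proposition 2) |
| $\ell_1$-minimization [2], [3] | about $2s\log k$ for large $k$ |
| Model-based recovery, with NP-hard projection [9] | $O(s)$ |
| Any convex regularizer | at least $(2-1/k-o(1))s$ (Theorem 4) |
| Any method, even with $\mathcal V$ known | at least $s$ (Proposition 1) |
| **Algorithm 1, in polynomial time** | **$s$** (Theorem 2) |

### 1.2 Contributions

The review above leaves three questions open. How many measurements does the unknown permutation cost? Can an efficient method attain the optimum? Can a regularizer attain it? Our answers are as follows.

1. We prove a block diagonal property under noise (Theorem 1). The solution of a convex program is left *exactly* unchanged by random noise between the blocks, for arbitrary bounded entries inside them.
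2. Using this property, we give a polynomial-time algorithm that succeeds with $m=s$. Under noise it nearly attains the error of the known-partition estimator once $m\ge s+C\log n$. This is our main result (Theorem 2).
3. We prove a near-optimal analogue for the operator $\mathbf B\mapsto\mathbf X\mathbf B$ that appears in [1] (Theorem 3).
4. We show that neither convex regularizers nor the regularizer of [1] attain $m=s$. We also give evidence that small blocks are computationally harder (Section 4).

## 2 THEORY OF BLOCK DIAGONAL PROPERTY UNDER NOISE

For symmetric $\mathbf M$ and $\lambda,\tau>0$, consider the program of [5],

$$\mathbf K(\mathbf M)=\arg\min_{\mathbf K\succeq0}\ \tfrac12\|\mathbf K-\mathbf M\|^2+\lambda\|\mathbf K\|_1+\tau\,\mathrm{Tr}(\mathbf K).\tag{2}$$

Its solution is unique by strong convexity. We use two known inequalities.

**Fact 1** [13, Lemma 1]. *Let $Z=\sum_ic_i(g_i^2-1)$, with $c_i\ge0$ and independent standard Gaussians $g_i$. For $x>0$, each of the events $Z>2\|\mathbf c\|\sqrt x+2\|\mathbf c\|_\infty x$ and $Z<-2\|\mathbf c\|\sqrt x$ has probability at most $e^{-x}$.*

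For coefficients of both signs, splitting $\mathbf c$ into its positive and negative parts gives

$$\Pr\big(|Z|>3\|\mathbf c\|\sqrt x+2\|\mathbf c\|_\infty x\big)\le4e^{-x}.\tag{3}$$

**Fact 2** [14, Corollary 3.12 and Remark 3.13]. *Let $\mathbf E\in\mathbb R^{n\times n}$ be symmetric, with independent centered entries on and above the diagonal, bounded in absolute value by $\beta$ and of variance at most $3$. Then $\Pr(\|\mathbf E\|_2\ge C\sqrt n+x)\le n\exp(-cx^2/\beta^2)$ for $x\ge0$.*

**Theorem 1.** *Let $0<\lambda\le1\le\kappa$. Let $\mathbf F$ be a fixed symmetric matrix that vanishes between different blocks of $\mathcal V$, with $\|\mathbf F\|_\infty\le\kappa$. Let $\mathbf E$ be symmetric, with independent entries distributed as $\chi_1^2-1$ on the pairs outside $S$ and zeros elsewhere. If*

$$\tau\ge C\Big(\sqrt n+\frac\kappa\lambda\sqrt{n_{\max}\log n}\Big)\tag{4}$$

*for a large enough $C$, then $\mathbf K(\mathbf F)$ vanishes between different blocks, and $\mathbf K(\mathbf F+\mathbf E)=\mathbf K(\mathbf F)$ with probability $1-O(n^{-4})$.*

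*Proof.* We have $\mathbf K=\mathbf K(\mathbf M)$ if and only if some symmetric $\boldsymbol\Gamma$ satisfies

$$\|\boldsymbol\Gamma\|_\infty\le1,\qquad\langle\boldsymbol\Gamma,\mathbf K\rangle=\|\mathbf K\|_1,\qquad\mathbf K=(\mathbf M-\lambda\boldsymbol\Gamma-\tau\mathbf I)_+.\tag{5}$$

Solve (2) for each block of $\mathbf F$ separately. Assembling the solutions and their multipliers gives block diagonal matrices $\mathbf K,\boldsymbol\Gamma$ that satisfy (5) for $\mathbf F$. This proves the first claim.

Let $\mathbf H=\mathbf F-\lambda\boldsymbol\Gamma$, and let $\boldsymbol\Pi$ be its spectral projector for the eigenvalues above $\tau/2$. Both matrices are block diagonal. Since $\boldsymbol\Pi\preceq4\mathbf H^2/\tau^2$ and $\|\mathbf H\|_\infty\le2\kappa$,

$$\sum_l\Pi_{il}^2=\Pi_{ii}\le\mu:=\frac{16\kappa^2n_{\max}}{\tau^2},\qquad|\Pi_{il}|\le\mu.$$

Put $x=6\log n$. By (4), $\mu x\le\lambda^2/144$. Define

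$$\mathbf R=\mathbf E-(\mathbf I-\boldsymbol\Pi)\mathbf E(\mathbf I-\boldsymbol\Pi)=\boldsymbol\Pi\mathbf E+\mathbf E\boldsymbol\Pi-\boldsymbol\Pi\mathbf E\boldsymbol\Pi.$$

The diagonal blocks of $\mathbf R$ vanish. For $i,j$ in different blocks, the $(i,j)$ entry of each of the three terms is a linear combination of independent $\chi^2_1-1$ variables. Its coefficient vector has Euclidean norm at most $\sqrt\mu$ and maximum norm at most $\mu$. By (3), the entry is at most $\lambda/3$ in absolute value, except with probability $4n^{-6}$. Hence $\|\mathbf R\|_\infty\le\lambda$ with probability $1-O(n^{-4})$.

Next, truncate the $\chi_1^2$ variables at $20\log n$ and recenter them. With probability $1-O(n^{-4})$, this changes $\mathbf E$ by $O(1)$ in spectral norm. Fact 2 and (4) then give $\|\mathbf E\|_2\le\tau/2$ with probability $1-O(n^{-4})$.

On these events, $\boldsymbol\Gamma'=\boldsymbol\Gamma+\mathbf R/\lambda$ satisfies the first two conditions in (5), and

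$$\mathbf F+\mathbf E-\lambda\boldsymbol\Gamma'=\mathbf H+(\mathbf I-\boldsymbol\Pi)\mathbf E(\mathbf I-\boldsymbol\Pi).$$

This matrix commutes with $\boldsymbol\Pi$. It agrees with $\mathbf H$ on the range of $\boldsymbol\Pi$, and its eigenvalues on the kernel of $\boldsymbol\Pi$ are at most $\tau$. Therefore $(\mathbf F+\mathbf E-\lambda\boldsymbol\Gamma'-\tau\mathbf I)_+=(\mathbf H-\tau\mathbf I)_+=\mathbf K$. So (5) holds for $\mathbf F+\mathbf E$. $\square$

Two comments explain the role of this result.

1. Splitting noise between two subgradients is a standard device [6], [7]. Here there is no planted solution and no spectral gap. The incoherence that the device needs comes from the boundedness of $\mathbf F$ alone.
2. Theorem 3 of [1] says that a solution is block diagonal and that each block solves its own problem. Theorem 1 is a noisy counterpart, and the second conclusion is the one we rely on. Decisions based on $\mathbf K(\mathbf F+\mathbf E)$ do not depend on $\mathbf E$, so the same measurements can be reused.

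## 3 MATRIX RECOVERY BY BLOCK MERGING

### 3.1 The Algorithm

We keep a partition $\mathcal P$ that is meant to refine $\mathcal V$. We fit $\mathbf y$ by least squares on the columns in $S(\mathcal P)$, and let $\mathbf r$ be the residual. The symmetric *score matrix* is

$$M_e=\frac{\langle\mathbf a_e,\mathbf r\rangle^2}{\|\mathbf r\|^2}-1\quad\text{for }e\notin S(\mathcal P),\tag{6}$$

with all other entries zero.

Suppose that $\sigma=0$, $m=s$, $\mathbf r\neq\mathbf 0$, and a fixed $\mathcal P$ misses $s'$ pairs of $S$. The residual then has only $s'$ degrees of freedom, but it also involves only $s'$ unknowns. The scores of the missing pairs sum to $\chi^2_{2s'-1}-s'$ in distribution. Their average is thus close to one at every stage, while scores between blocks have mean zero. Three tests turn this excess into a correct merge.

---

**Algorithm 1** Block Merging

**Input:** $\mathbf A$, $\mathbf y$, and parameters $\varepsilon$, $n_0$.

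**Initialize:** $\kappa=18\varepsilon^{-1}\log n$, $\lambda=\varepsilon$, $\tau=\varepsilon n_0$, and $\mathcal P$ the partition into singletons.

**repeat**

1) Compute the least squares fit $\hat{\mathbf b}$ supported on $S(\mathcal P)$. If $\mathbf r=\mathbf 0$, return $\hat{\mathbf b}$.

2) Form $\mathbf M$ by (6). Run the following tests in order until one reports a pair.

   - **(T1)** Report $e$ if $M_e>\kappa$.
   - **(T2)** Report $\{i,\min P\}$ if $P\in\mathcal P$, $i\notin P$ and $\sum_{j\in P}M_{ij}>\varepsilon|P|+\kappa$.
   - **(T3)** Compute $\tilde{\mathbf K}$ with $\|\tilde{\mathbf K}-\mathbf K(\mathbf M)\|_\infty\le n^{-8}$. Draw a fresh $\omega$ uniformly from $[n^{-2}/2,n^{-2})$. Report $e\notin S(\mathcal P)$ if $|\tilde K_e|>\omega$.

3) If nothing is reported, return $\hat{\mathbf b}$. Otherwise merge the two parts that meet the lexicographically first reported pair.

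---

There are at most $n$ rounds. Whenever (T3) is reached, $\|\mathbf M\|_\infty\le\kappa$, so projected subgradient descent solves (2) to the required accuracy in polynomially many steps. The algorithm therefore uses polynomially many real arithmetic operations, whatever the dynamic range of $\mathbf b$. It is not given $k$, $s$ or $\sigma$.

### 3.2 Recovery Guarantee

Call a block *large* if it has at least $n_0$ elements, and *small* otherwise. Let $s_0$ be the number of pairs inside small blocks.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$, $0<\varepsilon\le1/100$, and*

$$n_0\ge C_0\,\varepsilon^{-3}\sqrt{n+n_{\max}\log^3n}.\tag{7}$$

*Put $h=18\varepsilon^{-2}s_0\log n$. For every fixed $\mathbf B$ that is block diagonal with blocks $\mathcal V$, the following statements hold for Algorithm 1 with probability at least $1-n^{-2}$.*

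*(1) If $\sigma=0$ and $m\ge s+h$, then $\hat{\mathbf b}=\mathbf b$.*

*(2) If $\sigma>0$ and $m\ge s+h+18\varepsilon^{-2}\log n$, then*

$$\|\hat{\mathbf b}-\mathbf b\|^2\le(1+100\varepsilon)\,\sigma^2\,\frac{s+h}{m-s}.$$

**Corollary 1.** *Let $n$ be large. Exactly $m=s$ noiseless Gaussian measurements suffice for recovery in polynomial time, with probability at least $1-n^{-2}$, in each of the following cases:*

*(a) there are $k\le c\sqrt n$ blocks of equal size;*

*(b) every block is a singleton or has at least $C\sqrt n\log^{3/2}n$ elements.*

*Proof.* Take $\varepsilon=1/100$, with $n_0=n/k$ in case (a) and $n_0=C\sqrt n\log^{3/2}n$ in case (b). Then (7) holds and $h=0$. $\square$

We add three comments on Theorem 2.

1. When $m=s$, every other partition with the same block sizes also fits $\mathbf y$ exactly. The algorithm identifies the right one from the scores along its path. The guarantee concerns each fixed $\mathbf B$, and no method can recover all $\mathbf B$ simultaneously at $m=s$.
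2. Least squares with $\mathcal V$ known has mean squared error $\sigma^2s/(m-s-1)$. For $k=o(\sqrt n)$ equal blocks and $(m-s)/\log n\to\infty$, we may let $\varepsilon\to0$ slowly. Part (2) then matches this error up to a factor $1+o(1)$, at every signal-to-noise ratio.
3. Small blocks are allowed, and they cost $O(\log n)$ measurements per entry. The constants are large and we have not optimized them.

### 3.3 Analysis of the Algorithm

The *oracle run* is Algorithm 1 with two changes. The matrix $\mathbf M$ is replaced by $\mathbf F$, obtained by zeroing its entries outside $S$, and (T3) uses the exact solution $\mathbf K(\mathbf F)$. By the first claim of Theorem 1, every partition in this run refines $\mathcal V$. Comparison with such a run is an idea from the analysis of orthogonal matching pursuit [15], [16].

For $\mathcal P$ refining $\mathcal V$, define

$$S'=S\setminus S(\mathcal P),\quad s'=|S'|,\quad p=s-s',\quad d=m-p,\quad v=\|\mathbf b_{S'}\|^2+\sigma^2.$$

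When $v>0$, let $\theta=\|\mathbf b_{S'}\|^2/v$. Let $t$ be the number of pairs of $S'$ in large blocks. Choose a largest part of $\mathcal P$ in each block, and let $w$ be the number of indices outside the chosen parts. Finally, put $x=6\max(w,1)\log n$.

The next three lemmas assume $m\ge s$ and the conditions of Theorem 2 on $n$, $\varepsilon$ and $n_0$.

**Lemma 1.** *With probability $1-O(n^{-3})$, Algorithm 1 makes the same decisions as the oracle run that uses the same thresholds $\omega$.*

**Lemma 2.** *If the oracle run stops at $\mathcal P$ with $\mathbf r\ne\mathbf 0$, then $\sum_{e\in S'}M_e\le5\varepsilon t+\kappa s_0$.*

**Lemma 3.** *With probability $1-O(n^{-4})$, every refinement $\mathcal P$ of $\mathcal V$ with $v>0$ has the following properties.*

*(a) If $\mathcal P\ne\mathcal V$, then $\sum_{e\in S'}M_e\ge\theta d/4-\varepsilon s'-2x/\varepsilon$.*

*(b) The fit on $S(\mathcal P)$ has squared error $v(\theta+Z_1/Z_2)$, where $0\le Z_1\le(1+\varepsilon)p+2x/\varepsilon$ and $Z_2\ge(1-\varepsilon)d-x/\varepsilon$.*

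Lemma 1 excludes wrong merges. Lemmas 2 and 3 show that the algorithm cannot stop while much of the signal is unexplained. Appendix A proves the lemmas and Theorem 2.

### 3.4 Recovery from a Matrix Product

The model in [1] sees $\mathbf B$ through a product $\mathbf Y=\mathbf X\mathbf B$ with $\mathbf X\in\mathbb R^{D\times n}$. For generic $\mathbf X$, this operator admits an algebraic solution. In this subsection $\mathbf B$ may have any diagonal, and its blocks are its connected components. Then $D\ge n_{\max}$ is necessary, since otherwise one can add $\mathbf u\mathbf u^\top$ to $\mathbf B$, where $\mathbf u\neq\mathbf 0$ is supported on a largest block and $\mathbf X\mathbf u=\mathbf 0$.

From the data, form the linear map

$$\mathcal C(\mathbf z)=\mathbf Y\mathrm{Diag}(\mathbf z)\mathbf X^\top-\mathbf X\mathrm{Diag}(\mathbf z)\mathbf Y^\top,\qquad\mathbf z\in\mathbb R^n.$$

This is a compressed commutator of $\mathbf B$ and $\mathrm{Diag}(\mathbf z)$. Finding blocks through commutators is a known technique for fully observed matrices [17].

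**Theorem 3.** *Fix any symmetric $\mathbf B$, and let $D\ge n_{\max}+\sqrt{2n}$. For almost every $\mathbf X$, the kernel of $\mathcal C$ is spanned by the indicator vectors of the blocks. Hence $\mathbf B$ can be recovered from $(\mathbf X,\mathbf Y)$ by solving linear systems.*

The proof is in Appendix A.5. The bound is optimal up to a factor $1+o(1)$ when $n_{\max}/\sqrt n\to\infty$.

## 4 LOWER BOUNDS

We return to model (1), with $\sigma=0$. The proofs are in Appendix B. The first statement shows that Corollary 1 cannot be improved by even one measurement.

**Proposition 1.** *Fix $\mathcal V$ and let $m<s$. Any measurable, possibly randomized, decoder succeeds with probability zero for almost every $\mathbf b$ supported on $S$.*

The next theorem applies to all convex regularizers, including those that cannot be computed efficiently. Its reduction to an atomic norm follows an idea of [18].

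**Theorem 4.** *Let $k\ge2$ and $n/k\ge2$ be integers, and let $0<\delta<1$. For every convex $f:\mathbb R^N\to\mathbb R$, there is a matrix $\mathbf B$ with $k$ equal blocks that has the following property. If $m+1\le(2-1/k-\delta)s$, then with probability at least $1-4/(\delta^2s)$, the vector $\mathbf b$ is not the unique minimizer of $f(\mathbf b')$ subject to $\mathbf A\mathbf b'=\mathbf y$.*

This supports the choice of a nonconvex approach in [1]. The particular regularizer proposed there, however, vanishes as soon as $k-1$ indices are isolated.

**Proposition 2.** *Let $\mathbf B\ge0$ have no zero row. Let $2\le k<n$, $\delta>0$ and $N'=\binom{n-k+1}2$. If $m\le(1/2-\delta)N'$, then with probability at least $1-e^{-2\delta^2N'}$, the program*

$$\min\ \|\mathbf B'\|_{\boxed k}\quad\text{s.t. }\mathbf A\mathbf b'=\mathbf y,\ \mathbf b'\ge0$$

*has a global minimizer different from $\mathbf B$.*

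Finally, consider one block of size $\ell$ together with singletons. Theorem 2 uses $s$ measurements when $\ell\ge C\sqrt n$, and $O(s\log n)$ otherwise. Recovery would let us distinguish $\mathbf y$ from independent noise with one more measurement. We bound the power of polynomials for this test, by a calculation modeled on those in [19].

**Theorem 5.** *Let $2\le\ell\le\sqrt n/2$ and $s=\binom\ell2$. Choose a uniformly random set $V$ of size $\ell$. Given $V$, let $\mathbf b$ be any random unit vector supported on the pairs in $V$, with $\|\mathbf b\|_\infty\le2/\sqrt s$. Let $\mathbb E_1$ refer to $\mathbf y=\mathbf A\mathbf b$, and $\mathbb E_0$ to a standard Gaussian $\mathbf y$ independent of $\mathbf A$. If*

$$\Delta(m+\Delta)\le\tfrac1{32}\,s\log^2(n/\ell^2),$$

*then every polynomial $f(\mathbf A,\mathbf y)$ of degree at most $\Delta$ satisfies $(\mathbb E_1f-\mathbb E_0f)^2\le(2\ell^2/n)\,\mathrm{Var}_0f$.*

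For $\ell=n^\gamma$ with $0<\gamma<1/2$ and $m=o(s\log n)$, polynomials thus fail up to some degree $\Delta\gg\log n$. This is evidence of hardness for continuously distributed entries. It is not a lower bound against all efficient algorithms, and low-degree predictions do fail for some noiseless problems [12], [20].

## 5 CONCLUSION AND FUTURE WORKS

We have shown that a block diagonal matrix with large enough blocks can be recovered efficiently from as many Gaussian measurements as it has free entries. No method can use fewer, and no convex regularizer can use so few. Several problems remain open.

1. Our proof uses Gaussian measurements and exact zeros between blocks. It would be useful to relax both assumptions.
2. Theorem 5 concerns a single hidden block. A corresponding lower bound for $k\gg\sqrt n$ equal blocks is missing.
3. In subspace clustering the equation is $\mathbf X=\mathbf X\mathbf B$, so the operator depends on the unknown matrix. Our theorems do not cover this dependence.

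## APPENDIX A: PROOFS OF THE RECOVERY GUARANTEES

For large $C_0$, condition (7) implies (4) and $n_0\ge2\kappa/\varepsilon^2$.

We also need a counting bound. Let $\mathcal P$ refine $\mathcal V$, let $P_0$ be a largest part in a block $V$, and put $u=|V\setminus P_0|$. Every part in $V$ has at most $|P_0|$ elements, so the number $t_V$ of pairs of $S'$ in $V$ satisfies

$$t_V\ge u|P_0|+\tfrac12u(u-|P_0|)=\tfrac12u|V|.\tag{8}$$

A small block has $u\le|V|-1\le\binom{|V|}2$. Summing over the blocks gives $w\le2t/n_0+s_0$. Since $\kappa s_0=\varepsilon h$, it follows that

$$\kappa w\le\varepsilon(t+h).\tag{9}$$

### A.1 Proof of Lemma 1

The oracle run is a function of $\boldsymbol\xi$, the thresholds $\omega$, and the columns $\mathbf a_e$ with $e\in S$. Condition on these, and fix a round of that run with $\mathbf r\ne\mathbf 0$. Then $\mathcal P$, $\mathbf r$ and $\mathbf F$ are fixed. The full score matrix at $\mathcal P$ is $\mathbf F+\mathbf E$, with $\mathbf E$ distributed as in Theorem 1.

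By Fact 1, a sum of $q$ independent $\chi_1^2-1$ variables is at most

$$2\sqrt{6q\log n}+12\log n\le\varepsilon q+\kappa,$$

except with probability $n^{-6}$. For $q=1$, the left side is also at most $\kappa$. So, except with probability $O(n^{-4})$, tests (T1) and (T2) report no pair between blocks. Inside blocks they see the same entries in both runs.

If both tests are silent, then $\|\mathbf F\|_\infty\le\kappa$. Theorem 1 gives $\mathbf K(\mathbf F+\mathbf E)=\mathbf K(\mathbf F)$, except with probability $O(n^{-4})$.

Now remove the conditioning. The threshold $\omega$ of this round is independent of the oracle's matrix $\mathbf K(\mathbf F)$. It lies within $n^{-8}$ of some $|K(\mathbf F)_e|$ with probability $O(n^{-4})$. Otherwise the approximation in (T3) changes no decision. A union bound over at most $n$ rounds, followed by induction on the round, proves the lemma. $\square$

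### A.2 Proof of Lemma 2

Since (T1) is silent, $\|\mathbf F\|_\infty\le\kappa$, and small blocks contribute at most $\kappa s_0$. Suppose that a large block $V$ contributes more than $5\varepsilon t_V$. Then $U=V\setminus P_0$ has size $u\ge1$.

Since (T2) is silent, the pairs between $U$ and $P_0$ contribute at most $\varepsilon u|P_0|+\kappa u$. This is at most $2\varepsilon t_V$, by $u|P_0|\le t_V$ and (8). Hence the indicator vector of $U$ satisfies

$$\mathbf 1_U^\top\mathbf F\mathbf 1_U\ge6\varepsilon t_V\ge3\varepsilon u|V|.$$

The matrix $\mathbf K(\mathbf F)$ maximizes

$$\Phi(\mathbf K)=\langle\mathbf F,\mathbf K\rangle-\varepsilon\|\mathbf K\|_1-\varepsilon n_0\mathrm{Tr}(\mathbf K)-\tfrac12\|\mathbf K\|^2$$

over $\mathbf K\succeq0$. Therefore

$$\langle\mathbf F,\mathbf K(\mathbf F)\rangle\ge\Phi(\varepsilon\mathbf 1_U\mathbf 1_U^\top)\ge\varepsilon^2\big(3u|V|-u^2-n_0u-\tfrac12u^2\big)\ge\tfrac12\varepsilon^2n_0\ge\kappa.$$

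The matrix $\mathbf F$ vanishes on the diagonal and on $S(\mathcal P)$. So $|K(\mathbf F)_e|\ge n^{-2}$ for some $e\notin S(\mathcal P)$. Test (T3) reports this pair, a contradiction. $\square$

### A.3 Proof of Lemma 3

Fix $\mathcal P$ with $v>0$. Let $\mathbf A_{\mathcal P}$ consist of the columns in $S(\mathcal P)$. It has rank $p$ almost surely.

(a) Here $d\ge s'\ge1$. Condition on $\mathbf A_{\mathcal P}$, and let $\mathbf Q\in\mathbb R^{m\times d}$ be an orthonormal basis of the orthogonal complement of its range. Then $\mathbf G=\mathbf Q^\top\mathbf A_{S'}$ is standard Gaussian, and so is

$$\mathbf g=\mathbf Q^\top\mathbf y/\sqrt v=(\mathbf G\mathbf b_{S'}+\sigma\mathbf Q^\top\boldsymbol\xi)/\sqrt v.$$

By (6), $\sum_{e\in S'}M_e=\|\mathbf G^\top\mathbf g\|^2/\|\mathbf g\|^2-s'$.

Rotate $\mathbb R^{S'}$ so that $\mathbf b_{S'}$ is a nonnegative multiple of the first basis vector. The first column of $\mathbf G$ is then $\sqrt\theta\,\mathbf g+\sqrt{1-\theta}\,\mathbf g'$, where $\mathbf g$, $\mathbf g'$ and the other columns are independent standard Gaussians. Thus

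$$\sum_{e\in S'}M_e=\big(\sqrt\theta\,\|\mathbf g\|+\sqrt{1-\theta}\,\zeta\big)^2+Z-s',$$

with $\zeta$ standard Gaussian and $Z\sim\chi^2_{s'-1}$. Except with probability $4e^{-x}$, Fact 1 and the Gaussian tail bound give

$$\|\mathbf g\|^2\ge d/2-2x,\qquad\zeta^2\le2x,\qquad Z\ge s'-1-\varepsilon s'-x/\varepsilon.$$

Using $(\alpha+\beta)^2\ge\alpha^2/2-\beta^2$, the sum is at least $\theta d/4-3x-1-\varepsilon s'-x/\varepsilon$. This implies (a).

(b) We use a standard Wishart identity. If $\mathbf G$ is an $m\times p$ standard Gaussian matrix with $m\ge p$, and $\boldsymbol\gamma\neq\mathbf 0$ is independent of it, then

$$\|\boldsymbol\gamma\|^2\big/\boldsymbol\gamma^\top(\mathbf G^\top\mathbf G)^{-1}\boldsymbol\gamma\sim\chi^2_{m-p+1}.\tag{10}$$

Indeed, after a rotation the ratio is the squared distance from one column to the span of the others.

The vector $\mathbf A_{S'}\mathbf b_{S'}+\sigma\boldsymbol\xi$ is Gaussian with covariance $v\mathbf I$ and is independent of $\mathbf A_{\mathcal P}$. The squared error on $S(\mathcal P)$ is therefore $v\,\boldsymbol\gamma^\top(\mathbf A_{\mathcal P}^\top\mathbf A_{\mathcal P})^{-1}\boldsymbol\gamma$, with $\boldsymbol\gamma$ standard Gaussian and independent of $\mathbf A_{\mathcal P}$. By (10), it equals $vZ_1/Z_2$ with $Z_1\sim\chi^2_p$ and $Z_2\sim\chi^2_{d+1}$, where $Z_1=0$ if $p=0$. The squared error on $S'$ is $v\theta$. Fact 1 gives the stated bounds, except with probability $2e^{-x}$.

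It remains to take a union bound. A refinement is determined by listing the $w$ indices outside the chosen parts, each with the smallest index of its own part. So at most $n^{2w}$ refinements have a given $w$. The total failure probability is at most $6\big(n^{-6}+\sum_{w\ge1}n^{-4w}\big)=O(n^{-4})$. $\square$

### A.4 Proof of Theorem 2

The events of Lemmas 1 and 3 hold together with probability at least $1-n^{-2}$ when $n\ge C_0$. Let $\mathcal P$ be the final partition. If $v=0$, then $\mathbf b$ is supported on $S(\mathcal P)$ and least squares returns it.

Suppose that $v>0$. Then $d\ge1$, and $\mathbf r\ne\mathbf 0$ almost surely. If $\mathcal P\ne\mathcal V$, then $w\ge1$, so (9) gives $2x/\varepsilon=\frac23\kappa w\le\varepsilon(t+h)$. Also $s'\le t+s_0\le t+h$. Lemmas 2 and 3(a) now yield $\theta d/4\le7\varepsilon(t+h)$. Since $d=m-s+s'\ge t+h$,

$$\theta\le28\varepsilon\,\frac{t+h}d\le28\varepsilon<1.\tag{11}$$

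This also holds for $\mathcal P=\mathcal V$, where $\theta=0$. If $\sigma=0$, then $\theta=1$, which contradicts (11). Part (1) follows.

For part (2), we may assume that $s\ge1$. Either $s_0\ge1$ or there is a large block, and in both cases $\kappa\le\varepsilon(s+h)$. The condition on $m$ gives $\kappa\le\varepsilon d$. Together with (9), these bounds show that

$$x/\varepsilon=\tfrac13\kappa\max(w,1)\le\tfrac\varepsilon3\min(d,s+h).$$

Hence $Z_1\le(1+2\varepsilon)(s+h)$ and $Z_2\ge(1-2\varepsilon)d$. Using $v=\sigma^2/(1-\theta)$ and (11), we obtain

$$\|\hat{\mathbf b}-\mathbf b\|^2\le\frac{\sigma^2}{1-28\varepsilon}\Big(28\varepsilon+\frac{1+2\varepsilon}{1-2\varepsilon}\Big)\frac{s+h}d\le(1+100\varepsilon)\,\sigma^2\,\frac{s+h}{m-s}.\qquad\square$$

### A.5 Proof of Theorem 3

We have $\mathcal C(\mathbf z)=\mathbf X\boldsymbol\Omega\mathbf X^\top$, where $\Omega_{ij}=B_{ij}(z_j-z_i)$. The matrix $\boldsymbol\Omega$ is skew-symmetric and block diagonal. It vanishes exactly when $\mathbf z$ is constant on every block. Its $a$-th block ranges over a space $\mathcal W_a$ of dimension $|V_a|-1$.

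Let $\mathbf X_a$ consist of the columns of $\mathbf X$ in $V_a$. Fix $\mathbf X_1,\dots,\mathbf X_{a-1}$ and put $\mathcal U=\sum_{a'<a}\mathbf X_{a'}\mathcal W_{a'}\mathbf X_{a'}^\top$, so that $\dim\mathcal U\le n$. It suffices to show that, for almost every $\mathbf X_a$, no nonzero $\mathbf W\in\mathcal W_a$ has $\mathbf X_a\mathbf W\mathbf X_a^\top\in\mathcal U$. We complexify all spaces and write $\mathbf x\wedge\mathbf x'=\mathbf x\mathbf x'^\top-\mathbf x'\mathbf x^\top$.

Let the variety $\mathcal Z=\{(\mathbf x,\mathbf x'):\mathbf x\wedge\mathbf x'\in\mathcal U\}$ have dimension $D+q$. Its fiber $\mathcal Z_{\mathbf x}$ over each $\mathbf x$ is a linear space. For some $j$, the set $T_j=\{\mathbf x:\dim\mathcal Z_{\mathbf x}=j\}$ satisfies $j+\dim T_j=D+q$. Both terms are at most $D$, so both are at least $q$.

Choose linearly independent $\mathbf x_1,\dots,\mathbf x_q\in T_j$. Passing to the quotient by $\mathbf x_1,\dots,\mathbf x_{i-1}$ kills $\mathbf x_l\wedge\mathcal Z_{\mathbf x_l}$ for $l<i$. It maps $\mathbf x_i\wedge\mathcal Z_{\mathbf x_i}$ onto a space of dimension at least $j-i\ge q-i$. All these spaces lie in $\mathcal U$, so $n\ge q(q-1)/2$ and $q\le\sqrt{2n}+1$.

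Every fiber of the homogeneous map $(\mathbf x,\mathbf x')\mapsto\mathbf x\wedge\mathbf x'\bmod\mathcal U$ has dimension at most $D+q$, because its cone at infinity lies in $\mathcal Z$. Now fix $\mathbf W\ne\mathbf 0$. By the normal form of skew-symmetric matrices, an invertible change of the columns of $\mathbf X_a$ writes $\mathbf X_a\mathbf W\mathbf X_a^\top$ as the wedge of the first two columns plus a function of the others. The matrices $\mathbf X_a$ with $\mathbf X_a\mathbf W\mathbf X_a^\top\in\mathcal U$ therefore have codimension at least $D-q\ge|V_a|-1$.

Up to scaling, $\mathbf W$ ranges over a projective space of dimension $|V_a|-2$. So all bad $\mathbf X_a$ lie in a proper subvariety, whose real points have measure zero. This proves the claim about the kernel.

Two indices lie in the same block exactly when all kernel vectors agree on them. Almost every $\mathbf X_a$ has full column rank, so the $a$-th block of $\mathbf B$ is then determined by the columns of $\mathbf Y$ in $V_a$. $\square$

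## APPENDIX B: PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Proposition 1

Fix $\mathbf A$ and the decoder's random choices. The restriction of $\mathbf A$ to $\mathbb R^S$ has a nonzero kernel, and the decoder is correct for at most one point in each coset of it. So it is correct on a null set. Fubini's theorem gives the claim. $\square$

### B.2 Proof of Theorem 4

Let $\mathcal M$ be the compact set of unit vectors that are block diagonal for some partition into $k$ equal blocks. Choose $\mathbf b$ to maximize $f$ on $\mathcal M$, and let $S$ be the set of pairs of such a partition for $\mathbf b$. Let $\|\cdot\|_{\mathcal M}$ be the norm whose unit ball is the convex hull of $\mathcal M$. By convexity, $f\le f(\mathbf b)$ on this ball.

Put $\rho=s/N\le1/k$. A uniformly random partition into equal blocks contains a given pair with probability $\rho$. The dual norm is therefore at least $\sqrt\rho\,\|\cdot\|$, which gives $\|\cdot\|_{\mathcal M}\le\|\cdot\|/\sqrt\rho$. On vectors supported on $S$, we have $\|\cdot\|_{\mathcal M}=\|\cdot\|$.

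Let $T$ be the space of vectors supported on $S$ and orthogonal to $\mathbf b$. It suffices to find $\mathbf w\in T$ and $\mathbf z$ with $\mathbf A(\mathbf w+\mathbf z)=\mathbf A\mathbf b$ and $\|\mathbf z\|^2<\rho$. Indeed, $\mathbf b'=(1-\eta)\mathbf b+\eta\mathbf w+\eta\mathbf z$ is then feasible, and for small $\eta>0$,

$$\|\mathbf b'\|_{\mathcal M}\le\sqrt{(1-\eta)^2+\eta^2\|\mathbf w\|^2}+\eta\|\mathbf z\|/\sqrt\rho<1.$$

So $\mathbf b'\ne\mathbf b$ and $f(\mathbf b')\le f(\mathbf b)$.

If $m<s$, we can almost surely take $\mathbf z=\mathbf 0$. Otherwise put $d=m-s+1$. The hypothesis gives $d\le(1-\delta)\rho(N-s)$. Let $\mathbf Q\in\mathbb R^{m\times d}$ be an orthonormal basis of $(\mathbf AT)^\perp$. Then $\mathbf g=\mathbf Q^\top\mathbf A\mathbf b$ and $\mathbf G=\mathbf Q^\top\mathbf A_{S^c}$ are independent standard Gaussians.

Let $\mathbf u$ be the minimum norm solution of $\mathbf G\mathbf u=\mathbf g$, viewed as a vector supported on $S^c$. By (10) applied to $\mathbf G^\top$, $\|\mathbf u\|^2$ is a ratio of independent $\chi^2_d$ and $\chi^2_{N-m}$ variables. Set

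$$\mathbf z=\frac{\|\mathbf u\|^2\,\mathbf b+\mathbf u}{1+\|\mathbf u\|^2}.$$

Then $\mathbf Q^\top\mathbf A\mathbf z=\mathbf g$, so a suitable $\mathbf w$ exists. Moreover, $\|\mathbf z\|^2=\|\mathbf u\|^2/(1+\|\mathbf u\|^2)$ has the $\mathrm{Beta}(d/2,(N-m)/2)$ law. Its mean is at most $(1-\delta)\rho$ and its variance is at most $2\rho/(N-s)$. By Chebyshev's inequality,

$$\Pr(\|\mathbf z\|^2\ge\rho)\le\frac2{\delta^2s(1-\rho)}\le\frac4{\delta^2s}.\qquad\square$$

### B.3 Proof of Proposition 2

Consider the $N'$ columns whose pairs avoid the first $k-1$ indices. By Wendel's theorem [21], their nonnegative combinations fail to cover $\mathbb R^m$ with probability $\Pr(\mathrm{Bin}(N'-1,\frac12)\le m-1)$. This is at most $\Pr(\mathrm{Bin}(N',\frac12)\le m)\le e^{-2\delta^2N'}$, by Hoeffding's inequality.

Otherwise some feasible $\mathbf B'$ has $k-1$ zero rows. It has at least $k$ connected components, so $\|\mathbf B'\|_{\boxed k}=0$. It differs from $\mathbf B$, which has no zero row. $\square$

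### B.4 Proof of Theorem 5

Expand $f$ in orthonormal Hermite polynomials. The largest value of $(\mathbb E_1f-\mathbb E_0f)^2/\mathrm{Var}_0f$ is the sum of $(\mathbb E_1H)^2$ over all such polynomials $H$ of degree between $1$ and $\Delta$.

For one row $\mathbf a$ and a fixed $\mathbf b$, the expectation of $H_{\boldsymbol\alpha}(\mathbf a)H_j(\langle\mathbf a,\mathbf b\rangle)$ is $\sqrt{j!/\boldsymbol\alpha!}\,\mathbf b^{\boldsymbol\alpha}$ if $|\boldsymbol\alpha|=j$, and zero otherwise. Let $(V',\mathbf b')$ be an independent copy of $(V,\mathbf b)$. By the multinomial theorem, the sum equals

$$\sum_{1\le j\le\Delta/2}\binom{m+j-1}j\,\mathbb E\langle\mathbf b,\mathbf b'\rangle^j\le\mathbb E\sum_{j=1}^\Delta\frac{\big((m+\Delta)|\langle\mathbf b,\mathbf b'\rangle|\big)^j}{j!}.\tag{12}$$

Let $q=|V\cap V'|$. The inner product vanishes if $q\le1$, and it is always at most $2q^2/s$ in absolute value. Since $j!\le\Delta^j$ for $j\le\Delta$, every $z\ge0$ satisfies

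$$\sum_{j\le\Delta}\frac{z^j}{j!}\le\sum_{j\ge0}\frac{(\Delta z)^j}{(j!)^2}\le e^{2\sqrt{\Delta z}}.$$

By the hypothesis, the sum inside the last expectation in (12) is thus at most $(n/\ell^2)^{q/2}$. Each value $q$ has probability at most $\binom\ell q(\ell/n)^q\le(\ell^2/n)^q$. Hence (12) is at most $\sum_{q\ge2}(\ell/\sqrt n)^q\le2\ell^2/n$. $\square$
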